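# On the continuum limit of cutting planes

Claude

*Autonomous unpublished manuscript*

We show that, for a compact convex set lying over a lattice polytope $X$, the result of $t$ rounds of Chvátal–Gomory cuts agrees with an explicit scale-invariant flow, up to a thickening of the set by $O(t^{4/5})$. The constant depends only on $X$ and the dimension. Consequently a rational polytope whose mixed-integer hull is a nonempty lattice polytope, when stretched by a factor $k$ in its continuous variables and thickened by a suitable $o(k)$, has Chvátal rank $(\rho+o(1))k$. Here $\rho$ is the time at which the flow reaches the mixed-integer hull. If some affine section passes through the interiors of all fibres, no thickening is needed and the rank is $\rho k+O(k^{4/5})$.

## 1. Introduction

For a compact convex set $P\subset\mathbb R^n$ let $P'$ consist of the points $z$ with $cz\le\lfloor h_P(c)\rfloor$ for every integral vector $c$.¹ Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. Chvátal [6] and Schrijver [15] proved that some $P^{(t)}$ equals $P_I$, the convex hull of the lattice points in $P$. The least such $t$ is the *rank* of $P$. It is unbounded already in the plane: the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,k)$ has rank $2k$. We ask what $P^{(t)}$ looks like when $t$ is large, and what the rank is, constant factor included.

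The triangle is long in one direction and passes between the lattice points in the other. Conforti et al. [8] showed that, for a fixed nonempty $P_I$, such a direction is necessary for the rank to be unbounded. So write points as $(x,y)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$ and $n=p+q$, and think of $y$ as the long variables. Fix a lattice polytope $X\subset\mathbb R^p$. A *body over $X$* is a compact convex set whose projection on $\mathbb R^p$ is $X$. (Other rational polytopes reduce to this case; see (i) of Section 4.)

Let $d(x)$ be the least positive integer $d$ with $dx$ integral, and put
$$s(x)=1-1/d(x),$$
where $1/d(x)=0$ if $x$ is not rational. For $\theta\ge0$ let $O_\theta P$ be the set of points of $P$ satisfying all inequalities given by the rule
$$\text{if } wy\le\varphi(x)+\theta s(x)\text{ on }P,\ \text{ then impose }\ wy\le\varphi(x).\tag{1}$$
Here $w$ is a nonzero integral vector and $\varphi$ is a real affine function. The *flow* of $P$ is
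$$P(\tau)=\bigcap O_{\theta_m}\cdots O_{\theta_1}P,\tag{2}$$
the intersection being taken over all partitions $\tau=\theta_1+\dots+\theta_m$.

No rounding occurs in (1), so stretching $y$ merely rescales time. The flow treats $y$ as continuous. It never cuts into the *mixed-integer hull*, the convex hull of the points of $P$ with $x$ integral. For a rational polytope $Q$ over $X$ it reaches this hull after a finite time $\rho(Q)$.

Our main result, Theorem 2, is that this flow is the large-scale form of Chvátal's procedure. Let $R$ be the maximum of $\sqrt{1+|x|^2}$ on $X$. Then for every body $P$ over $X$ and every $t\ge1$,
$$P^{(t)}\subset(P+rB)(t)\quad\text{and}\quad P(t)\subset(P+rB)^{(t)},\qquad r=50Rn^4t^{4/5}.\tag{3}$$
The thickening $r$ does not depend on the size or the shape of the fibres of $P$.

This gives the asymptotics of the rank. Let $Q$ be a rational polytope over $X$ whose mixed-integer hull is a lattice polytope. Let $S_k(x,y)=(x,ky)$ and $Q_k=S_kQ$. Passing to $Q_k$ amounts to discretizing the continuous variables with mesh $1/k$, a device used by Cook, Kannan and Schrijver [10]. After a suitable thickening by $o(k)$, the rank of $Q_k$ is $(\rho(Q)+o(1))k$ (Theorem 3). If an affine section passes through the interiors of the fibres, the rank of $Q_k$ itself is $\rho(Q)k+O(k^{4/5})$ (Theorem 4). We do not know whether the thickening can always be omitted.

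Earlier general results estimate the rank without determining its constant. Cook, Coullard and Turán [9] and Chvátal, Cook and Hartmann [7] bound it from above with factors depending on the dimension. The method of bounding it from below by following points that survive a round comes from [7], and we use it too. In the unit cube the largest rank is of order $n^2$ (Rothvoß and Sanità [14], Del Pia [11]). For certain one-parameter families of polytopes, Calegari and Walker [5] describe the integer hulls, but not the ranks. We know of no earlier limit theorem for the procedure itself. The closest analogue is the theorem of Calder and Smart [4] on peeling random point sets.

---
¹ We work in real spaces. $h_Y(w)$ is the supremum of $wy$ over $Y$, and $|w|$ is the euclidean norm. A *lattice polytope* is a polytope with integral vertices. The *fibre* $P_x$ is $\{y\mid(x,y)\in P\}$. $B$ is the closed unit ball, but for $P\subset\mathbb R^p\times\mathbb R^q$ the sum $P+rB$ is taken in each fibre, and likewise for other subsets of $\mathbb R^q$ in place of $rB$.

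## 2. Four preliminaries

(i) We use two known results. The first is the transference theorem of Banaszczyk [1]. If the lattice points in an ellipsoid $E\subset\mathbb R^n$ centred at $0$ do not span $\mathbb R^n$, then $h_E(w)\le n$ for some nonzero integral $w$.

The second is that for each $n$ there is a number $\gamma$ with the following property. Let $P\subset\mathbb R^n$ be a rational polytope, and let $c$ and $\beta$ be integral. If $cz\le\beta$ on $P_I$ and $cz\le\beta+g$ on $P$, where $g\ge0$, then $cz\le\beta$ on $P^{(t)}$ for all $t\ge\gamma(g+1)$. This follows from the bound in [9] on the rank of polytopes without lattice points, together with the lemma on faces in [15]; see [7].

(ii) For a closed convex set $Y$ and $\lambda\ge0$ put
$$Y^{[\lambda]}=\{y\in Y\mid wy\le h_Y(w)-\lambda\text{ for all integral }w\ne0\}.$$
The set $Y^{[1]}$ is known as the *Fine interior* (see Batyrev [3]). Clearly $Y^{[\lambda]}$ grows with $Y$, and it contains $y$ whenever $y+\lambda B\subset Y$. For compact $Y$,
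$$Y^{[\lambda+\mu]}\subset(Y^{[\lambda]})^{[\mu]}.\tag{4}$$
Indeed, let $y\in Y^{[\lambda+\mu]}$, and let $y'$ maximize $w$ over $Y$. Then $(\lambda y+\mu y')/(\lambda+\mu)$ lies in $Y^{[\lambda]}$, and its $w$-value is at least $wy+\mu$.

We also write $Y^{\langle1\rangle}$ for the convex hull of the lattice points in the interior of a convex set $Y$, and $Y^{\langle t\rangle}$ for the $t$-th iterate. These are the onion skins of Haase and Schicho [12]. If $Y$ is a lattice polytope, then $Y^{\langle t\rangle}\subset Y^{[t]}$.

(iii) Let $K^*\subset K$ be compact convex sets. Call $K^*$ a *$(\theta,\varepsilon)$-reduct* of $K$ if, for all $w$ and $\varphi$ as in (1), the inequality $wy\le\varphi+\theta s$ on $K$ implies $wy\le\varphi+\varepsilon$ on $K^*$. Thus $O_\theta K$ is a $(\theta,0)$-reduct. For any $(\theta,\varepsilon)$-reduct and any $\lambda\ge\theta>0$,
$$wy\le\varphi+\lambda s\ \text{ on }K\quad\Longrightarrow\quad wy\le\varphi+(\lambda-\theta)s+\varepsilon\ \text{ on }K^*.\tag{5}$$

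To see this, let $f(x)=h_{K_x}(w)-\varphi(x)$. This function is concave and upper semicontinuous, so it is the infimum of the affine functions $\chi\ge f$. As $f\le\lambda s$, each such $\chi$ satisfies $f\le(1-\theta/\lambda)\chi+\theta s$. Hence $wy-\varphi\le(1-\theta/\lambda)\chi+\varepsilon$ on $K^*$. Now take the infimum over $\chi$ and use $f\le\lambda s$ again.

(iv) We collect the elementary properties of the flow. For a body $P$ over $X$ let $I_\theta P$ be the closed convex hull of the points $(x,y)$ with $y\in P_x^{[\theta s(x)]}$. Then $I_\theta P\subset O_\theta P\subset P$. Both operators are monotone and leave the fibres over lattice points unchanged, so both produce bodies over $X$.

In terms of $h_{P_x}(w)$, they restore convexity in $w$ and concavity in $x$, in opposite orders. In this they resemble the operators Cav Vex and Vex Cav of repeated games (Mertens and Zamir [13]).

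By (4) and (5), $I_{\theta+\eta}P\subset I_\theta I_\eta P$ and $O_\theta O_\eta P\subset O_{\theta+\eta}P$. Passing to common refinements of partitions, we find
$$I_{\theta_m}\cdots I_{\theta_1}P\subset P(\theta_1+\dots+\theta_m).\tag{6}$$

Next let $K$ be the intersection of a downward directed family of bodies $K_i$, and let $\theta>0$. Then $O_\theta K$ is the intersection of the sets $O_\eta K_i$ with $\eta<\theta$. Indeed, suppose $wy\le\varphi+\theta s$ on $K$, and let $\delta>0$ be small. As $s$ is lower semicontinuous, compactness gives an $i$ such that, on $K_i$,
$$wy\le\varphi+\delta+\theta s\le\varphi+2\delta+(\theta-\delta)s.$$
So $wy\le\varphi+2\delta$ on $O_{\theta-\delta}K_i$. Applying this fact repeatedly in (2), we obtain
$$P(\tau+\sigma)=(P(\tau))(\sigma),\qquad P(\tau)=\bigcap_{\varepsilon>0,\ \sigma<\tau}(P+\varepsilon B)(\sigma)\quad(\tau>0).\tag{7}$$

If $A(x,y)=(x,\lambda y+\ell(x))$, with $\lambda>0$ and $\ell$ affine, then (1) gives
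$$(AP)(\lambda\tau)=A(P(\tau)).\tag{8}$$

Finally, let $Q$ be a rational polytope over $X$ with mixed-integer hull $M$. Describe $M$ by finitely many inequalities $ax+wy\le\beta$ with $(a,w)$ integral. For a body $K$ with $M\subset K\subset Q$,
$$\text{if $K$ violates each of them by at most $\theta/2$, then } O_\theta K=M.\tag{9}$$
This is because there is no violation if $w=0$ or $x$ is integral, while $s(x)\ge\frac12$ for nonintegral $x$. In particular $\rho(Q)=\inf\{\tau\mid Q(\tau)=M\}$ is finite.

## 3. Theorems

Each round of cuts involves rounding errors as large as the progress it makes. The first theorem shows that such errors hardly accumulate. We shall apply it once to points and once to inequalities.

**Theorem 1.** *For any closed convex set $Y\subset\mathbb R^n$ and any integer $t\ge1$,*
$$Y^{[t]}\subset(Y+5n^4t^{3/4}B)^{\langle t\rangle}.$$

**Proof.** Let $z\in Y^{[t]}$ and $Z=(Y+B-z)/t$. The convex set $Z$ contains $0$, and it meets the hyperplane $\{v\mid wv=1\}$ for each nonzero integral $w$. Put
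$$\delta=t^{-1/4},\qquad\Gamma=2n^2/\delta,\qquad r_j=\Gamma^2/(2\delta)+2j\delta.$$
Let $A_j$ be the set of lattice points in $z+jZ+r_jB$.

As $r_0\ge\sqrt n$, the convex hull of $A_0$ contains $z$. As $1+r_t\le5n^4t^{3/4}$, the set $A_t$ lies in $Y+5n^4t^{3/4}B$. So it suffices to show that each $a\in A_j$ is interior to the convex hull of $A_{j+1}$.

Choose $b$ with $a\in z+jZ+b$ and $|b|\le r_j$, and a unit vector $\nu$ with $b=|b|\nu$. Let
$$H=\{v\mid |v|\le\Gamma,\ |\nu v|\le\delta\}.$$
For $v\in H$ we have $|b+v|^2\le r_j^2+2r_j\delta+\Gamma^2\le r_{j+1}^2$. Hence $a+v\in A_{j+1}$ for every lattice point $v\in Z+H$.

Suppose that $a$ is not interior. Then there is a vector $u\neq0$ such that
$$uv\le0\quad\text{for all lattice points }v\in Z+H.\tag{10}$$
Since $H$ is symmetric and $0\in Z$, all lattice points of $H$ are orthogonal to $u$. Now $E\subset H\subset2E$, where $E$ is the ellipsoid $|v|^2/\Gamma^2+(\nu v)^2/\delta^2\le1$. So by (i) of Section 2 there is a primitive integral $w$ with $h_H(w)\le2n$.

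Let $w_\perp$ be the component of $w$ orthogonal to $\nu$. Then $\delta|w|\le2n$ and $\Gamma|w_\perp|\le2n$. Any $v$ orthogonal to $w$ satisfies $|\nu v|\le|v||w_\perp|/|w|$. It follows that
$$H\ \text{ contains all } v \text{ with } wv=0 \text{ and } |v|\le n|w|.\tag{11}$$

The hyperplane $wv=0$ contains $n-1$ independent lattice vectors of length at most $|w|$, namely the vectors $w_ie_l-w_le_i$ for a fixed $i$ with $w_i\ne0$. By (11) they lie in $H$, so $u$ is a multiple of $w$. We may suppose that $u=w$.

The hyperplane $wv=1$ contains lattice points, as $w$ is primitive. Using the same $n-1$ vectors, we see that each of its points is within distance $n|w|$ of one of its lattice points. This hyperplane meets $Z$, so by (11) it contains a lattice point of $Z+H$. This contradicts (10). ∎

**Theorem 2.** *Let $P$ be a body over the lattice polytope $X$, let $T\ge1$ be an integer, and let $r=50Rn^4T^{4/5}$. Then*
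$$P^{(T)}\subset(P+rB)(T)\qquad\text{and}\qquad P(T)\subset(P+rB)^{(T)}.$$

**Proof.** Put $\theta=\lceil T^{4/5}\rceil$, $m=\lceil T/\theta\rceil$ and $e=5n^4\theta^{3/4}$. Then $\theta\le2T^{4/5}$ and $me\le20n^4T^{4/5}$. Write $T=t_1+\dots+t_m$ with integers $1\le t_i\le\theta$.

We use three facts, which are proved below. In them, $K$ and $L$ are compact convex subsets of $X\times\mathbb R^q$, and $t$ is an integer with $1\le t\le\theta$.

(a) *Let $K^*$ be a $(t,\varepsilon)$-reduct of $K$, and let $c\ge\varepsilon\ge0$. If $K_x+(c+\theta/d(x))B\subset L_x$ for all $x$, then*
$$K^*_x+(c-\varepsilon+\theta/d(x))B\subset L_x^{[ts(x)]}\quad\textit{for all }x.$$

(b) *$K^{(t)}$ is a $(t,Re)$-reduct of $K$.*

(c) *Suppose $L$ contains a lattice point over each vertex of $X$. If $c\ge\max\{t,2e\}$ and $y+cB\subset L_x^{[ts(x)]}$, then $y+(c-2e)B\subset(L^{(t)})_x$.*

For each of the two inclusions we define sets $K_i$, $L_i$ and numbers $c_i\ge0$, with $K_0=P$ and $L_0=P+rB$, such that
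$$(K_i)_x+(c_i+\theta/d(x))B\subset(L_i)_x\quad\text{for all }x\in X,\ i=0,\dots,m.\tag{12}$$

For the first inclusion take
$$K_i=K_{i-1}^{(t_i)},\qquad L_i=I_{t_i}L_{i-1},\qquad c_i=(m-i)Re.$$
Then (12) holds for $i=0$, as $mRe+\theta\le r$. It passes from $i-1$ to $i$ by (b) and (a). So $P^{(T)}\subset L_m$, and $L_m\subset(P+rB)(T)$ by (6).

For the second inclusion take
$$K_i=O_{t_i}K_{i-1},\qquad L_i=L_{i-1}^{(t_i)},\qquad c_i=\theta+2(m-i)e.$$
Then (12) holds for $i=0$, as $2\theta+2me\le r$. Since $r\ge\sqrt q$, each $L_i$ contains a lattice point over each vertex of $X$. So (12) passes from $i-1$ to $i$ by (a), with $\varepsilon=0$, and (c). Hence $P(T)\subset K_m\subset(P+rB)^{(T)}$.

*Proof of* (a). Let $w\ne0$ be integral, and let $\varphi$ be affine with $wy\le\varphi(x)$ on $L$. On $K$ we then have
$$wy\le\varphi(x)-(c+\theta/d(x))|w|=\bigl(\varphi(x)-(c+\theta)|w|\bigr)+\theta|w|\,s(x).$$
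Apply (5) with $\lambda=\theta|w|\ge t$. It shows that, on $K^*$,
$$wy+(c+\theta/d(x))|w|-\varepsilon\le\varphi(x)-ts(x).$$
The infimum of $\varphi(x)$ over all such $\varphi$ is $h_{L_x}(w)$. As $|w|\ge1$, (a) follows.

*Proof of* (b). We may suppose that $K\ne\emptyset$. Let $wy\le\varphi(x)+ts(x)$ on $K$. Identify affine functions on $\mathbb R^p$ with their coefficient vectors in $\mathbb R^{p+1}$, and put
$$F_j=\{\chi\mid wy+j\le\chi(x)\text{ on }K^{(j)}\}.$$
If $\chi$ is a lattice point in the interior of $F_j$, then $wy+j<\chi(x)$ on $K^{(j)}$, so one cut gives $\chi\in F_{j+1}$. Hence $F_0^{\langle t\rangle}\subset F_t$.

We claim that $\varphi+t\in F_0^{[t]}$. Certainly $\varphi+t\in F_0$. Let $\ell$ be a nonzero integral linear form that is bounded below on $F_0$. Then $\ell$ is nonnegative on all affine functions that are nonnegative on the projection of $K$. So $\ell(\chi)=\kappa\chi(x)$ for some $\kappa>0$ and some $x$ in that projection. As $\ell$ is integral, so are $\kappa$ and $\kappa x$, whence $\kappa\ge d(x)$. Therefore
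$$\inf_{F_0}\ell=\kappa h_{K_x}(w)\le\kappa\bigl(\varphi(x)+t-t/d(x)\bigr)\le\ell(\varphi+t)-t,$$
which proves the claim.

Let $Y$ be the translate of $F_0$ by the constant function $Re$. Functions in the unit ball of $\mathbb R^{p+1}$ are at least $-R$ on $X$, so $Y+eB\subset F_0$. By Theorem 1,
$$\varphi+t+Re\in Y^{[t]}\subset F_0^{\langle t\rangle}\subset F_t.$$
That is, $wy\le\varphi(x)+Re$ on $K^{(t)}$.

*Proof of* (c). Because of the lattice points over the vertices of $X$, a cut that does not involve $y$ removes no point of $X\times\mathbb R^q$ in any round. So we need only consider integral vectors $(a,w)$ with $w\ne0$.

Rounding lowers a right-hand side by less than $1$, so $(L')_x\supset L_x^{[1]}$. By (4), $(L^{(t)})_x\supset L_x^{[t]}$. This proves (c) if $x$ is not rational, and also if $t\le2e$.

So let $d=d(x)$ be finite and $t>2e$. We may suppose that $c=t$, by applying that case to all balls of radius $t$ inside $y+cB$. Put $Y=dL_x$. We first show that
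$$Y^{\langle j(d-1)+1\rangle}\subset d\,(L^{(j)})_x\qquad(j\ge0).\tag{13}$$

This is clear for $j=0$. Suppose it holds for $j$, and let $N$ be the lattice polytope on the left. Let $v$ be a vertex of $N^{\langle d-1\rangle}$, so that $v$ is a lattice point in $N^{[d-1]}$. The value $\alpha$ of $(a,w)$ at $(x,v/d)$ is a multiple of $1/d$. The maximum of $(a,w)$ on $L^{(j)}$ is at least $\alpha+(d-1)/d\ge\lceil\alpha\rceil$. So $(x,v/d)\in L^{(j+1)}$, which proves (13).

Now put $l=t(d-1)+1$, $z=dy$, $\mu=e/t$ and $Y_1=(1-\mu)Y+\mu z$. Since $z+dtB\subset Y$, we have $Y_1+deB\subset Y$. Since $l\le dt$, we have $5q^4l^{3/4}\le de$. So Theorem 1 gives $Y_1^{[l]}\subset Y^{\langle l\rangle}$.

For integral $w\ne0$ the hypothesis of (c) gives
$$h_{Y_1}(w)-wz\ge(1-\mu)\bigl(dt|w|+t(d-1)\bigr)\ge d(t-2e)|w|+l,$$
where we used $e\ge1$ and $|w|\ge1$. Hence
$$z+d(t-2e)B\subset Y_1^{[l]}\subset Y^{\langle l\rangle}.$$
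By (13) with $j=t$, this proves (c). ∎

In the next theorem $C$ is the cube $[-1,1]^q$. Distances between sets are Hausdorff distances.

**Theorem 3.** *Let $Q$ be a body over $X$, and let $P_k=Q_k+r_kC$, where the $r_k$ are nonnegative integers with $r_k/k\to0$ and $r_k/k^{4/5}\to\infty$. Then for each $\tau\ge0$,*
$$S_k^{-1}P_k^{(\lfloor\tau k\rfloor)}\to Q(\tau)\qquad(k\to\infty).$$
*If moreover $Q$ is a rational polytope whose mixed-integer hull $M$ is a lattice polytope, then*
$$\operatorname{rank}(P_k)/k\to\rho(Q)\qquad\text{and}\qquad\limsup\ \operatorname{rank}(Q_k)/k\le\rho(Q).$$

**Proof.** The case $\tau=0$ is trivial. Let $\tau>0$ and $t=\lfloor\tau k\rfloor$. By Theorem 2 and (8) there are numbers $\varepsilon_k\to0$ such that, for large $k$,
$$Q(\tau)\subset Q(t/k)\subset S_k^{-1}P_k^{(t)}\subset(Q+\varepsilon_kB)(t/k).\tag{14}$$
Convergence follows from (7) and compactness.

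Now let $Q$ and $M$ be as in the second statement. The integer hull of $P_k$ is $S_k(M+(r_k/k)C)$.

If $\tau<\rho(Q)$, then $Q(\tau)$ has a point outside $M$. For large $k$ this point is also outside $M+(r_k/k)C$. So $\operatorname{rank}(P_k)>t$ by (14).

Let $\tau>\rho(Q)$, so that $Q(\tau)=M$. Choose finitely many integral vectors $(a,w)$ generating the normal cones of $M+C$. For every $\varepsilon\ge0$, the supporting inequalities with these normals define $M+\varepsilon C$. Hence the supporting inequalities with normals $(ka,w)$ define $(P_k)_I$, and their right-hand sides are integers.

By (7) and the last inclusion in (14), $P_k^{(t)}$ violates each of these inequalities by $o(k)$. By (i) of Section 2, $o(k)$ further rounds produce $(P_k)_I$. Thus $\operatorname{rank}(P_k)\le\tau k+o(k)$.

This upper bound did not use the condition $r_k/k^{4/5}\to\infty$, so it also holds for $Q_k$. ∎

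We now remove the thickening by means of a dilation, as is done for star-shaped sets in the theory of moving fronts (Barles, Soner and Souganidis [2]).

**Theorem 4.** *Let $Q$ be a body over $X$. Suppose there is an affine map $y_0$ such that $y_0(x)$ is interior to $Q_x$ for each vertex $x$ of $X$. Then for each $\tau_0$ the distance between $S_k^{-1}Q_k^{(t)}$ and $Q(t/k)$ is $O(k^{-1/5})$, uniformly for $t\le\tau_0k$. If moreover $Q$ is a rational polytope whose mixed-integer hull $M$ is a lattice polytope, then*
$$\operatorname{rank}(Q_k)=\rho(Q)\,k+O(k^{4/5}).$$
*The implied constants depend on $Q$, and the first also on $\tau_0$.*

**Proof.** There is a $b>0$ such that $y_0(x)+bB\subset Q(\sigma)_x$ for all $x\in X$ and all $\sigma$. Indeed, this holds over the vertices of $X$, and hence everywhere by convexity. Let
$$D_\lambda(x,y)=\bigl(x,\ y_0(x)+\lambda(y-y_0(x))\bigr).$$
For $0\le\delta<1$, convexity gives
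$$Q+\delta bB\subset D_{1+\delta}Q,\qquad D_{1-\delta}(Q(\sigma))+\delta bB\subset Q(\sigma).\tag{15}$$

By the second inclusion, (6) and (7),
$$D_{1-\delta}(Q(\sigma))\subset I_{\delta b}(Q(\sigma))\subset Q(\sigma+\delta b)\subset Q(\sigma).$$
So $Q(\sigma)$ is a Lipschitz function of $\sigma$.

Put $\tau=t/k$ and $\delta=50Rn^4t^{4/5}/(bk)$, so that $\delta=O(k^{-1/5})$. For large $k$, Theorem 2, (8) and (15) give
$$D_{1-\delta}\Bigl(Q\bigl(\tfrac{\tau}{1-\delta}\bigr)\Bigr)\subset S_k^{-1}Q_k^{(t)}\subset D_{1+\delta}\Bigl(Q\bigl(\tfrac{\tau}{1+\delta}\bigr)\Bigr).$$
Both outer sets are within distance $O(\delta)$ of $Q(\tau)$. This proves the first statement.

For the second, describe $M$ by finitely many integral inequalities $ax+wy\le\beta$. Then the inequalities $kax+wy\le k\beta$ describe $(Q_k)_I$. After $\lfloor\rho(Q)k\rfloor+1$ rounds they are violated by $O(k^{4/5})$. By (i) of Section 2, $O(k^{4/5})$ further rounds suffice.

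Conversely, let $t=\operatorname{rank}(Q_k)$, which is $O(k)$ by what we just proved. Then $Q(t/k)$ is within distance $O(k^{-1/5})$ of $M$. By (9) and (7), $\rho(Q)\le t/k+O(k^{-1/5})$. ∎

## 4. Some remarks

(i) The statements on ranks extend to any rational polytope $Q$ with nonempty mixed-integer hull $M$. Let $X$ be the projection of $M$, and let $t_0$ be the rank of the projection of $Q$. After $t_0$ rounds, $Q_k$ and its thickenings lie in $X\times\mathbb R^q$. So replacing $Q$ by $Q\cap(X\times\mathbb R^q)$ changes all ranks by at most $t_0$. The assumption that $M$ is a lattice polytope is met by letting $k$ run through the multiples of a common denominator of its vertices.

The additional hypothesis of Theorem 4 holds, for instance, if $X$ is a simplex and the fibres over its vertices have full dimension.

(ii) In two further cases the conclusion $\operatorname{rank}(Q_k)/k\to\rho(Q)$ holds without thickening. Let $Q$ and $M$ be as in the second part of Theorem 3.

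The first case is $q=1$, where $\rho$ has a closed form. Let $g(x)$ be the distance between the intervals $Q_x$ and $M_x$. If $Q\ne M$, then
$$\rho(Q)=\sup\{g(x)/s(x)\mid x\in X\text{ not integral}\}.\tag{16}$$
The supremum is attained at a rational point. Indeed, $g$ has a rational maximizer $x_1$, and only the finitely many $x$ with $d(x)\le d(x_1)$ can compete with it.

One application of (1) shows that $\rho(Q)$ is at most the supremum. Conversely, let $x$ attain it, and suppose the gap is at the upper end of $Q_x$. As in (13), if a point $(x,y)$ with $d(x)y$ integral is present in one round, then $(x,y-s(x))$ is present in the next, as long as it lies above $(Q_k)_I$. So $\operatorname{rank}(Q_k)\ge kg(x)/s(x)-1$. With Theorem 3 this proves both (16) and the limit. For the triangle of Section 1 we recover $\rho=2$.

The second case is that the fibres of $Q$ are nonnegative and down-closed, as in packing problems. Write $y^+$ for the positive part of $y$. Consider the following relation between two sets $L$ and $P$: if $(x,y)\in L$ and $0\le y'\le y^+$, then $(x,y')\in P$.

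This relation passes to $L'$ and $P'$. Indeed, let $(x,y)\in L'$ and let $(a,w)$ be integral. Obtain $\bar w$ from $w$ by keeping the entries with $w_i>0$ and $y_i>0$, and setting the others to zero. Then
$$ax+wy'\le ax+\bar wy\le\lfloor h_L(a,\bar w)\rfloor\le\lfloor h_P(a,w)\rfloor.$$
Take $P=Q_k$ and $L=(Q-[0,1]^q)_k$. Theorem 4 applies to $Q-[0,1]^q$. So each point of $Q(\tau)$ is a limit of points of $S_k^{-1}Q_k^{(\lfloor\tau k\rfloor)}$, which gives the required lower bound on the rank.

(iii) For $q\ge2$ the iteration in (2) matters. Let $a,b$ be relatively prime positive integers, and put
$$N=\{y\in[0,a+b]^2\mid ay_1+by_2\ge ab\}.$$
Let $Q$ be the convex hull of $[0,1]\times N$ and $(\frac12,0,0)$. Then (9) gives $\rho(Q)\le2ab$, but in fact
$$\operatorname{rank}(Q_k)=2(a+b-1)k+O(k^{4/5}).$$

To see this, note that a concave function $f$ on $[0,1]$ vanishing at both ends satisfies $f\le2f(\frac12)s$. So by (5), $O_\theta$ replaces the fibre $Y$ over $\frac12$ by
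$$\{y\mid wy\le\max(h_Y(w)-\theta/2,\ h_N(w))\text{ for all integral }w\ne0\},$$
and the flow ends when $Y=N$.

Initially $Y$ is the union of $N$ and a triangle with a unimodular corner and legs $a$ and $b$. Up to time $2\min(a,b)$, the effect of the rule is exactly the cut $y_1+y_2\ge\tau/2$. What then remains is a triangle of the same kind, with legs of lattice length $\min(a,b)$ and $|a-b|$. Thus the flow carries out Euclid's algorithm, and $\rho(Q)=2(a+b-1)$. Theorem 4 gives the rank.

(iv) We do not know whether $\operatorname{rank}(Q_k)/k$ tends to $\rho(Q)$ for every $Q$ as in the second part of Theorem 3. Nor do we know whether the error term in Theorem 4 can be lowered to $O(1)$. By (16), $\rho(Q)$ is rational if $q=1$. It is open whether this is so for all rational polytopes.
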